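# WHAT REPEATED DATA SPLITTING CAN DETECT IN COMPARING CLASSIFIERS

Claude

*Autonomous unpublished manuscript*

*Abstract:* We determine how small a difference between two learning methods can be detected by cross validation (CV) with many splits. To the pattern of disagreement between the methods we attach a number $r(n)$, given by a variational formula. No way of combining the splits of $n$ observations can reliably detect a difference $r(n)/2$ for all pairs of methods with that pattern. The plain average over random splits attains accuracy of order $r(n)$ with a logarithmic factor more data. Neither statement needs a stability, margin or rate assumption. We characterize when repeated splitting improves on a single split in order, and show that it can gain any power of the sample size. For nested linear discriminant rules we give a necessary and sufficient condition for consistency in selection, in terms of the training size, the dimension and the number of splits.

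*Key words and phrases:* Classification, consistency in selection, cross validation paradox, disagreement, hypercontractivity, repeated splitting.

## 1. Introduction

Two learning methods are usually compared by training both on part of the data and counting their errors on the rest. Only test cases on which they disagree are informative. If they disagree with probability $s$ and there are $n_2$ test cases, one split measures their difference to within about $\sqrt{s/n_2}$. Accurate classifiers often differ by much less.

Yang (2006) proved that one split is consistent in selection when the difference is of larger order than $\sqrt{s/n_2}$, and that voting over many splits inherits this property. He also noted that no known result suggested that many splits could succeed where one fails. Can they? If so, how much is gained, and for which pairs of methods? Could some other use of the splits do much better than averaging? We answer these questions in the following framework.

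Let $Z_i=(X_i,Y_i)$, $i\ge0$, be i.i.d. with law $P$ and $Y_i\in\{-1,1\}$. The data are $Z_1,\dots,Z_n$, and $Z_0$ is a future case. Write $[k]=\{1,\dots,k\}$ and $Z_S=(Z_j)_{j\in S}$. The methods $\delta_1,\delta_2$ are measurable and do not depend on the order of the training sample. They are compared at training size $m<n$, and $n_2=n-m$. For $|S|=m$, put
$$W(z;Z_S)=I\{\delta_2(x;Z_S)\ne y\}-I\{\delta_1(x;Z_S)\ne y\},\qquad D(S)=E(W(Z_0;Z_S)\mid Z_S).$$
We call $h=|W|$ the *disagreement pattern*, and assume $s=Eh>0$. Omitted arguments are $(Z_0;Z_{[m]})$. In asymptotic statements, all quantities may depend on $n$.

A split gives the score $n_2^{-1}\sum_{i\notin S}W(Z_i;Z_S)$. Let $U_M$ be the average score over $M$ independent uniform splits, and $U_\infty$ the average over all splits. *Averaging* selects $\delta_1$ if $U_M>0$ and $\delta_2$ if $U_M<0$, and breaks ties at random. Let $\bar D_M$ be the corresponding average of $D(S)$. The *evaluation error* is $T_M=U_M-\bar D_M$.

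The variance of CV has been studied extensively; see Burman (1989), Blum, Kalai and Langford (1999), Nadeau and Bengio (2003), Kumar et al. (2013) and Arlot and Lerasle (2016). At a fixed splitting ratio, the gains found there are bounded factors. The limit theorems of Austern and Zhou (2020) and Bayle et al. (2020) rest on stability conditions, which can fail for comparisons (Bayle, Janson and Mackey (2025)). O'Connell and Speiser (2026) give an exact Hoeffding expansion of the variance. Eve, Varoquaux and Moreau (2026) find empirically that further splits keep helping longer than expected. That resampling smooths a discontinuous loss was observed by Efron and Tibshirani (1997) and Bühlmann and Yu (2002). Lower bounds are known for black-box tests (Luo and Barber (2024)) and for $k$-fold CV (Nachum, Urbanke and Weinberger (2026)). To our knowledge, upper and lower bounds that match for each disagreement pattern have not been given before.

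Section 2 contains the general theory and examples. Section 3 treats discriminant analysis, where we obtain an exact classification analogue of the theorem of Shao (1993). Proofs are collected in Section 4.

## 2. The Resolution of Data Splitting

### 2.1. How small a difference can be detected?

**Definition 1.** $\delta_1$ is *better than $\delta_2$ at scale* $q_n\in(0,1]$ if $ED^-=o(q_n)$ and, for every $\epsilon>0$, there is $c>0$ such that $P(D\ge cq_n)\ge1-\epsilon$ for large $n$.

The second requirement follows from the conditions of Yang (2006), with $q_n$ the slower of the two convergence rates. The first then holds if $D/q_n$ is uniformly integrable. By Markov's inequality, at least half of the splits have $D(S)\ge cq_n$ with probability at least $1-2\epsilon$. On that event $\bar D_M\ge cq_n/2-o_p(q_n)$. Hence, under Definition 1,
$$T_M=o_p(q_n)\quad\text{implies}\quad P(U_M>0)\to1.\tag{1}$$

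Yang's condition involves the pattern $h$ only through its mean. We ask what can be guaranteed from the whole pattern, with the methods otherwise treated as black boxes.

**Definition 2.** A *version* of the problem consists of i.i.d. observations $(Z_i,\xi_i)$, where $Z_i\sim P$ and $\xi_i$ is an arbitrary extra covariate, and two methods that may use $\xi$ and whose disagreement pattern is still $h(Z_0;Z_{[m]})$. A *splitting rule* is any decision, possibly randomized, based on $Z_1,\dots,Z_n$ and the held-out predictions of both methods in all splits with training size $m$. It may be designed with knowledge of $P$ and $h$.

The original problem is a version. Averaging, voting, multifold CV and resampled $t$-tests are splitting rules.

**Definition 3.** An *allocation* is a sequence of functions $g_k(z_0;z_1,\dots,z_k)\in[0,1]$, $0\le k\le m$, each symmetric in its last $k$ arguments. Put
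$$g_J=g_{|J|}(Z_0;Z_J),\qquad \Gamma=\sum_{J\subset[m]}g_J,\qquad I_n(g)=n\sum_{k=0}^m\binom{n-1}{k}Eg_k .$$
The *resolution* of the pattern at sample size $n>m$ is
$$r(n)=r(n;h)=\sup\Big\{E\big[h\min(1,\sqrt\Gamma)\big]:\ I_n(g)\le1\Big\}.$$

One may read $g_k$ as the evidence about the winner that is carried by a test case together with $k$ training cases. Splits containing the same group reuse the same evidence. The total evidence in the sample is $I_n(g)$, and a disagreement backed by evidence $\Gamma$ can favor one method by about $\min(1,\sqrt\Gamma)$.

**Theorem 1.** *For every $P$, $m$ and pattern $h$, the following hold.*

(i) *For every $n>m$ there is a version with $D\ge0$ and $ED\ge r(n)/2$ that has the following property. Every splitting rule selects the worse method with probability at least $0.15$, either in this version or in the one with the two methods exchanged.*

(ii) *Let $N>m$, $L=4+2\log(1/r(N))$ and $n\ge8000LN$. In every version,*
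$$E|T_M|\le3r(N)+\sqrt{\frac{s}{Mn_2}}.$$

**Remarks.**

1. Part (i) limits every rule that uses $N$ observations. By part (ii), averaging reaches that limit, up to a constant, with a logarithmic factor more data. It does so for all patterns at once and without knowing the pattern. We have not optimized the constants.
2. Since $r(N)\ge s/\sqrt N$ (Proposition 1), taking $M\ge1/s$ makes the last term at most $r(N)$. Exhaustive splitting is never needed.
3. Part (i) concerns the worst version with the given pattern, and a particular pair of methods may be easier. Section 3 gives a lower bound for a specific pair against all procedures.
4. An elementary lower bound that is sharp up to a logarithm recalls the theorem of Frankston et al. (2021) on fractional expectation thresholds. Our proof uses hypercontractivity for global functions, developed by Keevash et al. (2024) and Keller, Lifshitz and Marcus (2023).

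**Corollary 1.** (i) *Let $\delta_1$ be better at scale $q_n$. Suppose that $N>m$, $N\to\infty$ and $r(N)=o(q_n)$. Averaging is consistent in selection if $n\ge16000N\log(N/q_n)$ and $Mnq_n^2/s\to\infty$.*

(ii) *In the setting of Theorem* 1(ii)*, train the selected method on one of the $M$ training sets, chosen at random. Its error probability exceeds that of the better method at size $m$ by at most $3r(N)+\sqrt{s/(Mn_2)}$.*

### 2.2. When does repeated splitting help?

The resolution is small when a disagreement cannot be traced to a few training cases. Let $\rho=m/(n-1)$ and
$$\alpha=\max_{J\subset[m]}\rho^{|J|}P(h=1\mid Z_0,Z_J),\qquad a(n)=E(\alpha\mid h=1).$$
Here $\rho^{|J|}$ is roughly the chance that another split retains the cases in $J$. The second factor is the chance that these cases reproduce the disagreement when the rest of the training sample is redrawn. Such sets $J$ play the role of the boosters in Bourgain's appendix to Friedgut (1999).

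**Proposition 1.** $s/\sqrt n\le r(n)\le\sqrt{s\,a(n)/n}\le\sqrt{s/n}$.

At the upper end, $q_n/r(n)\to\infty$ is Yang's condition for $n_2\asymp n$. At the lower end it reads $n(q_n/s)^2\to\infty$, so only the ratio $q_n/s$ matters. This ratio is the order of what Yang calls the essential error probability difference.

Whether any gain in order is possible can be decided without the logarithm, at any fixed splitting ratio.

**Theorem 2.** *Suppose that $m\le(1-\eta)n$ for a fixed $\eta>0$, and that $ns\ge1$. If $r(n)=o(\sqrt{s/n})$ and $M\to\infty$, then $ET_M^2=o(s/n)$, uniformly over versions.*

If $r(n)\ne o(\sqrt{s/n})$, Theorem 1(i) gives, along a subsequence, differences of order $\sqrt{s/n}$ that no splitting rule detects consistently. So either no rule improves on the single-split order for all versions, or averaging does, with the same data and the same ratio.

### 2.3. Differences that hold with high probability

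Theorem 1(i) concerns the mean of $D$, whereas Definition 1 concerns its typical size. These can differ when the pattern varies greatly between training samples. Weighting the splits gives matching bounds for the typical size as well.

Fix $0<\epsilon<1/2$. Let $\Pi_\epsilon$ be the set of symmetric functions $\pi(Z_{[m]})\in[0,1]$ with $E\pi=\epsilon$, and put
$$r_\epsilon(n)=\epsilon^{-1}\inf_{\pi\in\Pi_\epsilon}r(n;\pi h).$$

**Theorem 3.** (i) *The conclusion of Theorem* 1(i) *holds for a version with $D\ge0$ and $P(D\ge r_\epsilon(n)/2)\ge1-2\epsilon$.*

(ii) *Suppose that $N>m$, $N\to\infty$, $r_\epsilon(N)=o(q_n)$ and $n\ge16000N\log(N/q_n)$. There are weights $\pi\in\Pi_\epsilon$ such that the $\pi(Z_S)$-weighted average over all splits is consistent in every sequence of versions in which one method is better at scale $q_n$.*

### 2.4. Examples

**Example 1** (no gain). Suppose that $ns\ge1$ and that the set $\mathcal B=\{z:P(h=1\mid Z_0=z)\ge c\}$ carries a fixed share of the disagreement, for a fixed $c\in(0,1]$. Then $P(\mathcal B)\le s/c$, and the allocation $g_0=cI_{\mathcal B}/(ns)$ shows that $r(n)\asymp\sqrt{s/n}$.

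**Example 2** (full gain). Suppose that $c\le P(Y=1\mid X)\le1-c$ and $P(h=1\mid X_0,\dots,X_m)\le Ks$. Thus the label noise, and not the design, decides where the methods disagree. Then $P(h=1\mid Z_0,Z_J)\le Ks\,c^{-|J|}$, so $r(n)\asymp s/\sqrt n$ when $\rho\le c$. Lemmas 1 and 3 below give directly $ET_\infty^2\le4Ks^2/n$ for $n\ge Cm\log(e/s)$, where $C$ depends on $c$. Repeated splitting squares the disagreement rate.

**Example 3** (rescue of an inconsistent split). Let $Y$ be uniform. Given $Y$, let $X$ have independent coordinates, infinitely many $\mathcal N(Y,1)$ and infinitely many $\mathcal N(0,1)$. Fix $\gamma>1$ and let $\ell=\lceil\sqrt m\rceil$. Method $\delta_j$ is the linear rule $\operatorname{sgn}(\hat\mu\cdot x)$, with $\hat\mu=m^{-1}\sum Y_iX_i$, applied to
$$d_j=j\lceil m\ell^2/(4\gamma\log m)\rceil$$
coordinates, of which $\ell$ are informative.

Then $\delta_1$ is asymptotically better in the sense of Yang (2006), with exact rates, and $q_n\asymp s=m^{-\gamma+o(1)}$. Take $n=Km$ for a fixed integer $K>6\gamma$. With probability tending to one, neither method makes any test error in a single split, in multifold CV, or in delete-one CV. These procedures cannot tell the methods apart. Yet with $M\ge m^\gamma$ random splits, averaging is consistent, and so is voting when tied splits abstain. A single split would need $m^{\gamma-o(1)}$ test cases, and $\gamma$ is arbitrary.

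## 3. The Cross Validation Paradox in Discriminant Analysis

For nested linear regression models, CV is consistent when $m/n\to0$ (Shao (1993); see also Yang (2007)). Yang (2006) illustrated a similar effect in classification by adding one useless variable to a linear discriminant rule. We solve the known-covariance form of that example in every dimension up to $m$.

Let $Y$ be uniform and $X\mid Y\sim\mathcal N(Y\mu,I_{d+1})$, where $|\mu|=1$ and $\mu_{d+1}=0$. Let $\delta_2$ be the rule $\operatorname{sgn}(\hat\mu\cdot x)$ on all coordinates, and $\delta_1$ the same rule on the first $d$. Then $\delta_1$ is better at scale $1/m$, and $s\asymp m^{-1/2}$. Put
$$n^*=(m/d)^{3/2}+m\,(m/d)^{1/4}.$$

**Theorem 4.** *Let $m\to\infty$, $1\le d\le m$, $1\le M\le\infty$, and $m\le(1-\eta)n$ for a fixed $\eta>0$.*

(i) *Averaging is consistent in selection if and only if*
$$n/n^*\to\infty\qquad\text{and}\qquad Mn/m^{3/2}\to\infty .$$

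(ii) *If $n=O(n^*)$, then along a subsequence there are laws $Q_n$, with $Q_n^n$ contiguous to $P^n$, under which $\delta_2$ has the smaller error probability at size $m$. So any procedure whatever that is consistent under $P$ selects the worse method under $Q_n$ with probability tending to one.*

**Remarks.**

1. For fixed $d$, the condition is $m=o(n^{2/3})$, however many splits are used. Yang's sufficient condition is then necessary, and Shao's condition is not enough.
2. For $d\asymp m$, one split still needs $m=o(n^{2/3})$, but $\sqrt m$ splits need only $m=o(n)$.
3. With $M\ge\sqrt m$, averaging attains the threshold in (ii) in every dimension, with no logarithmic loss.

## 4. Proofs

For a function $F$ of $Z_1,\dots,Z_m$, let $E_i$ integrate out $Z_i$, and put $E_I=\prod_{i\in I}E_i$ and $\nabla_I=\prod_{i\in I}(1-E_i)$. Let $F=\sum_JF_J$ be the orthogonal decomposition of Hoeffding (1948), and let $\omega_k(F)=\sum_{|J|=k}EF_J^2$. For a kernel $F(Z_0;Z_{[m]})$, we decompose with $Z_0$ fixed and then average over $Z_0$. We write $T(F)$ for $T_\infty$ with $F$ in place of $W$. It is linear in $F$, and $E|T(F)|\le2E|F|$.

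**Lemma 1.** *Let $F$ be a bounded kernel, symmetric in the training cases. For $m\le t<n$, let $\bar F_t(z)$ be the average of $F(z;Z_S)$ over all $S\subset[t]$ of size $m$. Then*
$$(n-t)\,ET(F)^2\le E\bar F_t(Z_0)^2\le\sum_k(m/t)^k\omega_k(F).$$
*Also, $E(T_M-T_\infty)^2\le s/(Mn_2)$.*

**Proof.** $T(F)$ is the average, over all permutations of the data, of
$$(n-t)^{-1}\sum_{i>t}\Big\{\bar F_t(Z_i)-\int\bar F_t\,dP\Big\}.$$
Jensen's inequality gives the first bound. Orthogonality gives $E\bar F_t^2=\sum_k\binom mk\binom tk^{-1}\omega_k(F)$, and hence the second. For the last statement, the splits are i.i.d. given the data, and $ET_1^2\le s/n_2$. ∎

If $|F|\le f$, the middle term is at most $E\bar f_t^2$, so the weights of $f$ may be used in place of those of $F$.

The next two lemmas follow the scheme of Keller, Lifshitz and Marcus (2023). We need a level inequality on general spaces that is linear in $\delta$ and has only the first power of $1/\lambda$ per level, so we give full proofs. Let $R_\varrho=\prod_i\{E_i+\varrho(1-E_i)\}$. This operator multiplies $F_J$ by $\varrho^{|J|}$.

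**Lemma 2.** *Let $p\ge4$ and $\varrho=(3p)^{-1/2}$. For bounded $F$ with values in a separable Hilbert space,*
$$E\|R_\varrho F\|^p\le\sum_{I\subset[m]}E\Big[\Big\{p^{|I|}E(\|\nabla_IF\|^2\mid Z_I)\Big\}^{p/2}\Big].$$

**Proof.** By Taylor's theorem,
$$\|a+y\|^p\le\|a\|^p+p\|a\|^{p-2}\langle a,y\rangle+\tfrac12p^2(\|a\|+\|y\|)^{p-2}\|y\|^2.$$
Separating the cases $\|y\|\le\|a\|/(p-1)$ and $\|y\|>\|a\|/(p-1)$, we bound the last term by $\frac32p^2\|a\|^{p-2}\|y\|^2+p^p\|y\|^p$. For $m=1$, take $a=EF$, $u=F-a$ and $y=\varrho u$. Then
$$E\|R_\varrho F\|^p\le\|a\|^p+\tfrac p2\|a\|^{p-2}E\|u\|^2+p^{p/2}E\|u\|^p\le(E\|F\|^2)^{p/2}+p^{p/2}E\|u\|^p .$$

For general $m$, let $R'$ act on the first $m-1$ variables. Applying the last bound in $Z_m$ gives
$$E\|R_\varrho F\|^p\le E\big(E_m\|R'F\|^2\big)^{p/2}+p^{p/2}E\|R'\nabla_{\{m\}}F\|^p.$$
In the first term, regard $F$ as a function of $m-1$ variables with values in the Hilbert space of square integrable functions of $Z_m$. Induction bounds it by the terms with $m\notin I$. In the second term, fix $Z_m$. Induction bounds it by the terms with $m\in I$. ∎

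**Lemma 3.** *Let $0<\lambda\le1$, $\delta>0$ and $p\ge\max\{4,\log(1/\delta)\}$. Suppose that $f(Z_{[m]})\in[0,1]$ and $E(f\mid Z_J)\le\delta\lambda^{-|J|}$ a.s. for all $J$. Then for all $k$,*
$$\omega_k(f)\le\delta\,(700p/\lambda)^k\,Ef .$$

**Proof.** We use induction on $k$, for all $m$, $f$ and admissible $\delta$ together. Put $\mu=Ef\le\delta$. The case $k=0$ is immediate. For $k\ge1$, let
$$F=\sum_{|J|=k}f_J,\qquad x=EF^2,\qquad V_I=E((\nabla_IF)^2\mid Z_I),\qquad b=\delta\big(\sqrt{700p}/\lambda\big)^k .$$
We may assume $x>0$.

Let $1\le|I|=j\le k$ and fix $Z_I$. In the remaining variables, $\nabla_IF$ is the level $k-j$ part of $\nabla_If=\sum_{I'\subset I}(-1)^{|I'|}E_{I'}f$. For almost every $Z_I$, each of these $2^j$ functions $E_{I'}f$ satisfies the hypothesis with $\delta\lambda^{-j}$ in place of $\delta$, and so has mean at most $\delta\lambda^{-j}$. By induction,
$$(p^jV_I)^{1/2}\le\delta(2\sqrt p/\lambda)^j(700p/\lambda)^{(k-j)/2}\le b .$$
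Also $V_\emptyset=x$, $V_I=0$ for $|I|>k$, and $\sum_Ip^{|I|}EV_I=(1+p)^kx$. Since $(1+p)^{1/p}\le2$, Hölder's inequality and Lemma 2 give
$$x=E(fF)\le\mu^{1-1/p}\|F\|_p\le\mu^{1-1/p}(12p)^{k/2}\max(b,\sqrt x)^{1-2/p}x^{1/p}.\tag{2}$$

If $\sqrt x\ge b$, then (2) gives $\sqrt x\le e\delta(12p)^{k/2}<b$, a contradiction. So $\sqrt x<b$, and (2) gives
$$x\le\mu\,(12p)^{kp/(2p-2)}\,b^{1-1/(p-1)}.$$
Now $b^{-1/(p-1)}\le\delta^{-1/(p-1)}\le e^{4/3}$ and $(12p)^{1/(2p-2)}\le2$. Hence $x\le\mu\delta e^{4/3}(\sqrt{48\cdot700}\,p/\lambda)^k$. Finally, $e^{4/3}\sqrt{48\cdot700}<700$. ∎

The next lemma shows that every pattern satisfies the hypothesis of Lemma 3 after removal of a part controlled by the resolution.

Put $\psi(x)=\min(1,\sqrt x)$. Allocations form a bounded closed convex subset of a Hilbert space, and $g\mapsto E[h\psi(\Gamma)]$ is concave and continuous, hence weakly upper semicontinuous. So the supremum in Definition 3 and the maxima below are attained.

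**Lemma 4.** *Let $h$ be a symmetric kernel with values in $[0,1]$. Let $N>m$, $r=r(N;h)>0$ and $\lambda=m/(eN)$. There is a symmetric kernel $\beta\in[0,1]$ with $E(h\beta)\le r$ such that, for all $0<b\le1$ and $J\subset[m]$,*
$$E\big(hI\{\beta<b\}\mid Z_0,Z_J\big)\le2brN\lambda^{-|J|}\quad\text{a.s.}$$

**Proof.** Let $g$ maximize $E[h\psi(\Gamma)]-rI_N(g)$ over all allocations, and put $\beta=\psi(\Gamma)$. The maximum is nonnegative. If $I_N(g)>1$, applying Definition 3 to $g/I_N(g)$ gives $E(h\beta)\le r\sqrt{I_N(g)}<rI_N(g)$, which is impossible. So $I_N(g)\le1$ and $E(h\beta)\le r$.

Let $\psi'$ be the right derivative, with $\psi'(0)=\infty$ and $0\cdot\infty=0$. Let $\mathcal B$ be a symmetric set on which $g_k$ is bounded away from one. Replace $g_k$ by $g_k+uI_{\mathcal B}$ and let $u\downarrow0$. Optimality, symmetry and monotone convergence give
$$\binom mkE\big[h\psi'(\Gamma)I_{\mathcal B}(Z_0,Z_{[k]})\big]\le rN\binom{N-1}kP(\mathcal B).$$
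Since $\binom{N-1}k/\binom mk\le\lambda^{-k}$, it follows that $E(h\psi'(\Gamma)\mid Z_0,Z_{[k]})\le rN\lambda^{-k}$ a.s. on $\{g_k<1\}$. On $\{g_k=1\}$ we have $\Gamma\ge1$, so the left side vanishes. Finally, $\psi'(\Gamma)\ge1/(2b)$ on $\{\beta<b\}$. ∎

**Proof of Theorem 1.** (i) Let $g$ attain $r(n)$. The covariate $\xi_i$ consists of a copy of $Y_i$, a tag $\tau_i$ uniform on a finite set, and a standard normal variable $\zeta_i(A)$ for each set $A$ of tags. The tags and normal variables are mutually independent and independent of the $Z_i$. Take the tag set so large that $\tau_1,\dots,\tau_n$ are distinct with probability at least $0.99$.

For $i\notin J$, write $g_{iJ}=g_{|J|}(Z_i;Z_J)$ and
$$G_{iJ}=\sqrt{g_{iJ}}+\zeta_i(\{\tau_j:j\in J\}).$$
Consider training set $S$ and test case $i$. If $h=0$, both methods predict $Y_i$. If $h=1$, then $\delta_1$ predicts
$$Y_i\operatorname{sgn}\Big(\sum_{J\subset S}\sqrt{g_{iJ}}\,G_{iJ}\Big)$$
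and $\delta_2$ predicts the opposite. If all these $g_{iJ}$ vanish, we use $\operatorname{sgn}G_{i\emptyset}$ instead. This defines a version.

Given the $Z$'s and the tags, the sum for test case $0$ is normal with mean $\Gamma$. Its variance is $\Gamma$ when the training tags are distinct. So $D\ge0$ always, and for distinct tags
$$D=E\big[h\{2\Phi(\sqrt\Gamma)-1\}\mid Z_{[m]}\big]\ge0.68\,E\big[h\psi(\Gamma)\mid Z_{[m]}\big].\tag{3}$$
Thus $ED\ge r(n)/2$.

All predictions are functions of $Z_1,\dots,Z_n$ and the array $G=(G_{iJ})$, and exchanging the methods amounts to replacing $G$ by $-G$. Given the $Z_i$ and distinct tags, $G$ is normal with identity covariance. Its mean has squared length $\mathcal I=\sum_{i,J}g_{iJ}$, and $E\mathcal I=I_n(g)\le1$. By the Neyman–Pearson lemma, the two conditional error probabilities of any rule add up to at least $2\Phi(-\sqrt{\mathcal I})$. This is convex and decreasing in $\mathcal I$. So the unconditional sum is at least $0.99\cdot2\Phi(-1)>0.3$.

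(ii) We use only that $|W|\le h$, where $h\in[0,1]$. Let $r=r(N)$ and take $\beta$ from Lemma 4. Put $j_0=\lceil\log_2(1/r)\rceil$ and $b_j=2^{-j}$. Partition $\{\beta<1\}$ into
$$A_j=\{b_j/2\le\beta<b_j\}\quad(0\le j<j_0),\qquad A_{j_0}=\{\beta<b_{j_0}\},$$
and let $h_j=hI_{A_j}$. There are at most $L$ pieces, and $\sum_jb_jEh_j\le2E(h\beta)+r\le3r$.

For almost every $Z_0$, Lemma 3 applies to $h_j$ with $\delta=2b_jrN\ge r^2$, $\lambda=m/(eN)$ and $p=L$. Take $t=\lfloor n/2\rfloor$. Then $(m/t)(700L/\lambda)=700eLN/t\le1/2$, and Lemma 1 gives
$$ET(WI_{A_j})^2\le8rNb_jEh_j/n .$$
By the Cauchy–Schwarz inequality,
$$\sum_jE|T(WI_{A_j})|\le r\sqrt{24LN/n}\le r .$$
The remaining piece satisfies $E|T(WI\{\beta=1\})|\le2E(h\beta)\le2r$. Hence $E|T_\infty|\le3r$. The last statement of Lemma 1 covers finite $M$. ∎

**Proof of Proposition 1.** The allocation $g_0=1/n$ gives the lower bound. For the upper bound, note that $E(hg_J/\alpha)\le\rho^{-|J|}Eg_J$ and $\binom mk\rho^{-k}\le\binom{n-1}k$. Hence
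$$\{E(h\sqrt\Gamma)\}^2\le E(h\alpha)\,E(h\Gamma/\alpha)\le s\,a(n)\,I_n(g)/n .$$
Also $a(n)\le1$. ∎

**Proof of Corollary 1.** (i) Since $s\ge E|D|\ge cq_n$ for some $c>0$, Proposition 1 gives $L\le2\log(N/q_n)$ for large $N$. Apply Theorem 1(ii) and (1).

(ii) If the selected method has the larger conditional error, averaged over the $M$ training sets, then $U_M\bar D_M\le0$. The excess is then $|\bar D_M|\le|T_M|$. Take expectations. ∎

**Proof of Theorem 2.** Let $\kappa=r(n)\sqrt{n/s}\to0$. Apply Lemma 4 with $N=n$ and $b=(ns)^{-1/2}$. Put $t=m+\lfloor n_2/2\rfloor$. For large $n$,
$$t\ge n/2,\qquad n-t\ge\eta n/2,\qquad m/t\le\varrho:=1-\eta/3.\tag{4}$$

The part $hI\{\beta\ge b\}$ has mean at most $r(n)/b=\kappa s$. By Lemma 1, the corresponding part of $T_\infty$ has mean square $o(s/n)$. To $f=hI\{\beta<b\}$ we apply Lemma 3 with $\delta=2\kappa$ and $p=4+\log(1/\kappa)$. This gives
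$$(m/t)^k\omega_k(f)/s\le\min\{\varrho^k,\ 2\kappa(1400ep)^k\}.$$
The sum over $k$ tends to zero by dominated convergence. Lemma 1 yields the result. ∎

**Proof of Theorem 3.** (i) The function $E[\pi h\psi(\Gamma)]$ is linear in $\pi$, and concave and weakly upper semicontinuous in $g$ on the weakly compact convex set $\{I_n(g)\le1\}$. For such a function, the maximum over $g$ and the infimum over a convex set of $\pi$ may be interchanged (Fan (1953)). So there is $g$ such that $H=E(h\psi(\Gamma)\mid Z_{[m]})$ satisfies $E(\pi H)\ge\epsilon r_\epsilon(n)$ for all $\pi\in\Pi_\epsilon$.

If $\{H<r_\epsilon(n)\}$ had probability at least $\epsilon$, a multiple of its indicator would violate this. Now use the construction of Theorem 1(i) and (3), with a tag collision probability below $\min(\epsilon,0.01)$.

(ii) Choose $\pi$ with $r(N;\pi h)=o(q_n)$. Let $\delta_1$ be the better method, and take $c$ with $P(D<cq_n)\le\epsilon/2$. The average of $\pi I\{D\ge cq_n\}$ over all splits is a U-statistic with mean at least $\epsilon/2$ and variance at most $m/n\to0$. So the average of $\pi D$ is at least $c\epsilon q_n/2-o_p(q_n)$.

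Also $E(\pi h)\ge c\epsilon q_n/2$, so $4+2\log(1/r(N;\pi h))\le2\log(N/q_n)$ for large $N$. The proof of Theorem 1(ii), applied to $\pi W$, gives $T(\pi W)=o_p(q_n)$. ∎

**Proof for Example 3.** Let $\mu$ be the mean of $V=Y_0X_0$ on the coordinates used by $\delta_j$. Its error probability is $\Phi(-\hat\mu\cdot\mu/|\hat\mu|)$ given the training sample, and $\Phi(-\sqrt m\,\mu\cdot V/|V|)$ given $V$. Put $t_j=\ell\sqrt{m/d_j}$. By normal and chi-square tail bounds, both ratios equal $t_j(1+O(m^{-1/5}))$ outside events of probability $O(\exp(-cm^{1/10}))$. So both error probabilities are $(1+o(1))e_j$, where
$$e_j=\Phi(-t_j)=m^{-2\gamma/j+o(1)}.$$
The Bayes error is zero, so the claims on rates follow. The expected number of errors among $n$ held-out predictions tends to zero when the training size is of order $n$.

Now draw two training sets independently from a pool of $t=\lfloor n/2\rfloor$ cases. Their overlap fraction $\varrho$ exceeds $3/K$ with exponentially small probability. Given $V$ and $\varrho$, the two values of $\hat\mu\cdot V$ are jointly normal with correlation $\varrho$. If both are negative, so is their sum. Thus $\delta_j$ errs under both training sets with probability at most $e_2^{2-6/K+o(1)}$. Since $h$ is at most the sum of the two error indicators, Lemma 1 gives
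$$ET_M^2/e_2^2\le m^{6\gamma/K-1+o(1)}+O\{1/(Mne_2)\}\to0 .$$
So $U_M=e_2(1+o_p(1))$.

The vote of a split differs from $n_2$ times its score only if there are at least two disagreements. The expected absolute difference is $O(n^2e_2^2)=o(ne_2)$. So the average vote is $n_2e_2(1+o_p(1))$. ∎

**Proof of Theorem 4.** Rotate so that $\mu$ is the first unit vector. Write $V=YX=(A,B)$, where $A=(A_1,A_\perp)\sim\mathcal N(\mu,I_d)$ and $B\sim\mathcal N(0,1)$. Let $(\hat a,\hat b)$ be the training mean of $V$. For the test case, put $G=\hat a\cdot A$ and $H=\hat bB$. Then $W=I\{G+H<0\}-I\{G<0\}$. Put
$$w=\sqrt{d/m},\qquad \nu_1=\frac1{m\sqrt{nw^3}},\qquad\nu_2=\frac1{n\sqrt w},\qquad\nu_3=\frac1{\sqrt{Mn\sqrt m}},\qquad\nu=\nu_1+\nu_2 .$$
The condition in (i) says that $m(\nu+\nu_3)\to0$. The event $\mathcal E=\{1/2\le\hat a_1\le|\hat a|\le3\}$ fails with probability $O(e^{-cm})$. Such terms are absorbed in the bounds below.

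*Step 1: the signal.* We have
$$D=D(\hat a,\hat b)=\Phi(\hat a_1/|\hat a|)-\Phi\Big(\hat a_1/\sqrt{|\hat a|^2+\hat b^2}\Big).$$
On $\mathcal E$, $D\asymp\min(\hat b^2,1)$ and $E(h\mid Z_{[m]})\asymp\min(|\hat b|,1)$. So $\delta_1$ is better at scale $1/m$. Moreover $\Delta:=ED\asymp1/m$, $\|D\|_4\le C/m$ and $s\asymp m^{-1/2}$.

*Step 2: the linear term.* Let
$$W_0(V)=E(W\mid V)=\Phi(\sqrt mA_1/|A|)-\Phi(\sqrt mA_1/|V|).$$
We claim that
$$\operatorname{Var}W_0\asymp w/d^2=n\nu_1^2.\tag{5}$$

For $d\le5$, the upper bound follows from $EW_0^2\le s$. For $d\ge6$, put $y=\sqrt m|A_1|/|V|$ and $R^2=|A_\perp|^2+B^2$. Then $|W_0|\le y\phi(y)B^2/(2|A_\perp|^2)$ and $y^2\ge(m/2)\min(A_1^2/R^2,1)$. Integrating first over $A_1$,
$$EW_0^2\le C\,E\big[B^4|A_\perp|^{-4}(R/\sqrt m+e^{-m/4})\big]\le Cw/d^2 .$$

For the lower bound, consider the event
$$-w\le A_1\le-w/2,\qquad1\le|B|\le2,\qquad(d-1)/4\le|A_\perp|^2\le2d .$$
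It has probability at least $cw$. On it, $1/6\le y\le2$ and $|V|^2/|A|^2\ge1+1/(3d)$, so $W_0\le-c/d$. Since $EW_0=\Delta>0$, (5) follows.

*Step 3: the remainder, and sufficiency.* Take $t$ and $\varrho$ from (4). Redraw each training case independently with probability $1-\varrho$, and mark the new quantities by primes. Then
$$\sum_k\varrho^k\omega_k(W)=E(WW')\le P(|G|\le|H|,\ |G'|\le|H'|)\le\frac C{mw}.\tag{6}$$
For $d\le2$, the last inequality follows from $P(|G|\le|H|)\le Cm^{-1/2}$.

For $d\ge3$, condition on the set of redrawn indices. Its size is at least $(1-\varrho)m/2$, except with exponentially small probability. The pair $(G,G')$ is independent of $(H,H')$, and $E|HH'|\le1/m$. Given $\hat a$ and $\hat a'$, the density of $(G,G')$ is at most $(2\pi|\hat a||u|)^{-1}$, where $u$ is the component of $\hat a'$ orthogonal to $\hat a$. Given the first training sample, $u$ is spherical normal in dimension $d-1$, with variance at least $c/m$ per coordinate. So $E|u|^{-1}\le C/w$, which proves (6).

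By Lemma 1 and (6),
$$ET(W-W_0)^2\le\frac Cn\cdot\frac mn\cdot\frac1{mw}=C\nu_2^2 .$$
With (5), this gives $\|T_M\|_2\le C(\nu+\nu_3)$, and sufficiency follows from (1). Since $\operatorname{Var}\bar D_\infty\le(m/n)ED^2$, we also have
$$\Big\|U_\infty-\frac1n\sum_{i=1}^nW_0(V_i)\Big\|_2\le C\nu_2+\frac C{\sqrt{mn}}.\tag{7}$$

*Step 4: reversing the ranking.* Suppose that $m\nu\ge c$. Along a subsequence, we construct $Q$ such that
$$\Delta(Q):=E_QW\le-c\nu,\qquad E_P\Lambda^4\le C,\qquad\text{where }\Lambda=dQ^n/dP^n.\tag{8}$$
This proves (ii). Below, $K$ is a large constant.

(a) Suppose that $\nu_2=o(\nu_1)$, that is, $md/n\to0$. Then $n\operatorname{Var}W_0\asymp n/(mdw)\to\infty$. So
$$dQ/dP=1-K(W_0-\Delta)/\sqrt{n\operatorname{Var}W_0}$$
tends to one uniformly, and its fourth moment is $1+O(K^2/n)$. The right side of (7) is $o(\nu)$. By the Cauchy–Schwarz inequality,
$$\Delta(Q)=E_QU_\infty=\Delta-K\sqrt{\operatorname{Var}W_0/n}+o(\nu).$$
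This gives (8) for large $K$.

Otherwise we may assume $\nu\asymp\nu_2$. Under $Q$, keep the law of $(Y,A)$ and let $B\mid Y,A\sim\mathcal N(\theta(A),1)$. Then $E\Lambda^4=(Ee^{6\theta^2})^n$, which is bounded if $\theta$ is bounded and $E\theta^2=O(1/n)$.

(b) Suppose that $w\to w_0>0$. Then $n\asymp m$ and $\nu\asymp1/m$. Take $\theta=2/\sqrt m$. The conditional error difference is
$$\Phi(\hat a_1/|\hat a|)-\Phi\Big((\hat a_1+\theta\hat b)/\sqrt{|\hat a|^2+\hat b^2}\Big).$$
Here $\hat a_1\to1$ and $|\hat a|\to a_0=\sqrt{1+w_0^2}$ in probability, while $mE\hat b^2=5$ and $m\theta E\hat b=4$. A Taylor expansion on $\mathcal E$ gives
$$m\Delta(Q)\to\phi(1/a_0)\{5/(2a_0^3)-4/a_0\}<0 .$$

(c) Suppose that $w\to0$. Take
$$\theta(A)=n^{-1/2}\big(1+Kw^{-1/2}I\{|A_1|\le6w\}\big).$$
Then $E\theta^2=O(1/n)$ and $\sup\theta^2=O(1/(nw))\to0$. Given the training sample and $A$, method $\delta_2$ errs with probability $\Phi(-G/|\hat b|-\theta\operatorname{sgn}\hat b)$. Expand this in $\theta$. The remainder is $O(\theta^2e^{-G^2/(4\hat b^2)})$, and $G$ has a bounded density on $\mathcal E$. Hence
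$$\Delta(Q)\le E_QD(\hat a,\hat b)+C\sup\theta^2\,E_Q|\hat b|-E_Q\big[\theta(A)\operatorname{sgn}(\hat b)\phi(G/\hat b)\big].\tag{9}$$
Since $E_Q\hat b^2\le1/m+E\theta^2$, the first two terms add up to at most $C/m+o(\nu_2)$, with $C$ independent of $K$.

For the last term, condition on the $A$-parts of all cases. Then $\hat b$ is normal with variance $1/m$ and mean at least $n^{-1/2}$. The map $b\mapsto\operatorname{sgn}(b)\phi(x/b)$ is odd and nondecreasing. Let $k(x)\ge0$ be its mean under $\mathcal N(n^{-1/2},1/m)$. The last expectation in (9) is at least
$$K(nw)^{-1/2}E\big[k(G)I\{|A_1|\le6w\}\big].$$

By Chebyshev's inequality, $\mathcal E\cap\{|\hat a_\perp\cdot A_\perp|\le2w\}$ has probability at least $1/2$ for large $m$. On this event, $|G|\le w$ implies $|A_1|\le6w$, and the density of $G$ given $(\hat a,A_\perp)$ is at least $c$ on $[-w,w]$. Since $w\ge m^{-1/2}$,
$$E\big[k(G)I\{|A_1|\le6w\}\big]\ge c\int_{-m^{-1/2}}^{m^{-1/2}}k(x)\,dx=\frac c{\sqrt m}\,E\chi\big(\sqrt{m/n}+\zeta\big).$$
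Here $\zeta$ is standard normal and $\chi(b)=\int_{-1}^1\operatorname{sgn}(b)\phi(x/b)\,dx$ is odd, bounded and increasing. The function $u\mapsto E\chi(u+\zeta)$ vanishes at zero and has a continuous positive derivative, so it is at least $cu$ on $[0,1]$. Therefore $\Delta(Q)\le C/m+o(\nu_2)-cK\nu_2$, and (8) holds for large $K$.

*Step 5: necessity.* Suppose that $m(\nu+\nu_3)\ge c$ along a subsequence. We pass to further subsequences as needed.

If $\nu_3=O(\nu)$, then $m\nu\ge c$ and $\|U_M\|_2\le C\nu$. By (8) and Hölder's inequality,
$$c\nu\le-E_P(\Lambda U_M)\le\|\Lambda\|_4\|U_M\|_2\,P(U_M<0)^{1/4}.$$
So $P(U_M<0)$ is bounded away from zero.

Otherwise $\nu=o(\nu_3)$ and $\nu_3\ge c/m$. Put $\sigma=\sqrt M\nu_3\asymp\sqrt{s/n}$. Step 1 gives $EU_1^2\asymp\sigma^2$ and $EU_1^4\le C\sigma^4$, and Step 3 gives $\|U_\infty\|_2\le C\nu_3$.

Suppose that $M$ is bounded. Given a training sample in $\mathcal E\cap\{1\le\sqrt m|\hat b|\le2\}$, the score has mean $O(\sigma)$ and standard deviation of order $\sigma$. It is asymptotically normal, since $n/\sqrt m\to\infty$. So $P(U_1<0)\ge c$. The splits are i.i.d. given the data, so Jensen's inequality gives $P(U_M<0)\ge c^M$.

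Suppose that $M\to\infty$. The variance $v$ of $U_1$ given the data satisfies $Ev\asymp\sigma^2$ and $Ev^2\le C\sigma^4$. By the Paley–Zygmund and Markov inequalities, there is an event of probability bounded away from zero on which $v\ge c\sigma^2$, the conditional fourth moment of $U_1$ is at most $C\sigma^4$, and $|U_\infty|\le C\sigma/\sqrt M$. On this event, the Berry–Esseen theorem for the $M$ splits gives $P(U_M<0\mid Z_1,\dots,Z_n)\ge c$ for large $M$. So averaging is inconsistent in every case. ∎
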